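# Belief Independence, Tempered Conditioning and Explaining Away

Claude

*Autonomous unpublished manuscript*

## Abstract

Hsia proposed to test a possibilistic conditioning rule by asking whether independent beliefs have a joint under it. We apply a two-sided form of this test to real-valued belief calculi on finite frames. We assume that the plausibility of a proposition respects the ranking of its worlds, before and after conditioning, but we assume no sum, maximum or product rule. We characterize the calculi that pass. In each of them, worlds carry weights and conditioning only deletes worlds. If the scale has no gaps, the weights are real, and every belief is a function of the *tempered* Bayesian posteriors obtained by raising the weights to all powers $\gamma\ge0$. For possibility measures this leaves Dempster's rule, up to a change of scale. For probability measures it leaves exactly the mixtures of tempered posteriors, so independence does not force Bayes' rule.

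Suppose that the calculus also solves the causal nets in which two independent causes share an effect, and that either its scale has no gaps or conditioning never shrinks differences between worlds. Then it is a recoding of probability with Bayes' rule or of possibility with Dempster's rule. The nets on a given graph force this conclusion if and only if the graph has an unshielded collider.

## 1 INTRODUCTION

Probability theory and possibility theory [Zadeh 78] both start by giving each world $x$ a weight $w(x)$. The weight $W(A)$ of a proposition is the sum of the weights of its worlds in the first theory, and their maximum in the second. Both can then condition by the formula

$$P(A\mid C)=W(A\cap C)/W(C),$$

known respectively as Bayes' rule and Dempster's rule.

Hsia [94] sought to justify Dempster's rule without borrowing from the Bayesians. He axiomatized a family of possibilistic rules, the *confidence transfers*, and required that the constraints expressing the independence of two beliefs have a solution. Dempster's rule passes this test and two rivals fail. He left open whether any other rule passes. He also asked whether the resulting theory is merely probability in disguise, and argued that independence is prior to both theories.

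If independence is prior to both, it should be possible to run the test before choosing between the sum and the maximum. This raises two questions. Which calculi of belief support independence at all? And what singles out the two familiar ones?

We answer both questions for calculi in which beliefs respect a ranking of worlds, with a test that allows evidence on both variables at once. Independence alone produces the weights and makes conditioning insensitive to the order of the evidence (Theorem 3.2). On a scale without gaps, it makes beliefs a function of the tempered posteriors

$$p_\gamma(A\mid C)=\frac{\sum_{x\in A\cap C}w(x)^\gamma}{\sum_{x\in C}w(x)^\gamma},\qquad \gamma\ge0\tag{I}$$

(Theorem 3.4). Bayes' rule reads this family at one value of $\gamma$. Dempster's rule reads it at infinity, as the limit of $p_\gamma^{1/\gamma}$. Many other readings pass the test, including non-Bayesian rules for ordinary probabilities (Theorem 3.7). They are eliminated by "explaining away", the pattern burglary → alarm ← earthquake of Pearl [88]. For this last step, Hsia's own axiom that differences do not shrink can replace the assumption on the scale (Theorem 4.2).

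Other derivations usually postulate the algebra. Cox [46] assumes that conjunction and negation are computed by fixed functions, and his argument needs a further condition such as density [Paris 94; Halpern 99]. Arnborg and Sjödin [01] use refinability and independence in place of density, but keep such functions. Darwiche and Ginsberg [92] and Halpern [01] assume an abstract sum and product, and show that causal nets then work. Van Horn [17] assumes no such functions and derives counting probabilities, from axioms that exclude possibility theory. The idea that the existence of independent copies constrains a belief state appears in Kaplan and Fine [77], for comparative probability.

The closest result is that of Sandomirskiy, Sung, Tamuz and Wincelberg [26]. They prove that monotone, continuous stochastic choice rules that are consistent on product menus are mixtures of logit rules, and these are the mixtures of Theorem 3.7. In their setting the numerical payoffs and their addition across menus are given, and the output is a probability. Here the weights and their multiplication are derived, continuity is not assumed, and beliefs need not be additive.

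Section 2 states the axioms. Section 3 determines what independence implies. Section 4 treats causal nets, and Section 5 discusses the limits of the results.

## 2 BELIEF CALCULI AND THEIR AXIOMS

A *frame* is a finite non-empty set of worlds. Impossible worlds are left out of the frame. A *belief state* on a frame $X$ assigns a number $P(A\mid C)\in[0,1]$ to all $A\subseteq C\subseteq X$ with $C\neq\varnothing$, so that $P(\varnothing\mid C)=0$ and $P(C\mid C)=1$. For general $A$ we read $P(A\mid C)$ as $P(A\cap C\mid C)$. We write $x$ for $\{x\}$, and call $P(A)=P(A\mid X)$ the *prior*.

A *calculus* is a class of belief states with three properties: some state has at least two worlds; renamed copies of states are states; and each $P(\cdot\mid C)$ is the prior of some state on $C$. Any non-trivial class of measures that is closed under a conditioning rule generates a calculus. Different states may share a prior, so the rule may depend on anything, even on the names of the worlds.

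Our two main axioms are the following.

(**A1**) Let $A,B\subseteq C$. If some injection $\iota:A\to B$ has $P(x)\le P(\iota x)$ for all $x\in A$, then $P(A\mid C)\le P(B\mid C)$. The inequality is strict if, in addition, some $y\in B$ has $P(y)>P(x)$ for all $x\in A$.

(**A2**) For any states $P$ on $X$ and $Q$ on $Y$, the calculus has a state $J$ on $X\times Y$, called a *joint*, such that for all $A\subseteq C\subseteq X$ and $B\subseteq D\subseteq Y$ with $C,D$ non-empty,

$$J(A\times D\mid C\times D)=P(A\mid C),\qquad J(C\times B\mid C\times D)=Q(B\mid D).$$

Intuitively, (A1) says that a proposition does not lose plausibility when it gains worlds or trades them for better ones. For singletons it says that conditioning is *rank-preserving*: it keeps ties and strict inequalities among the surviving worlds. For positive probability or possibility distributions, (A1) says nothing more.

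(A2) says that evidence about one variable does not affect opinions about the other, whatever is already known about the latter. Hsia's test has $C=X$ in the first equation and $D=Y$ in the second. Some strengthening is needed for rules as general as ours, because his equations never involve a non-trivial conditional belief on a frame with three worlds. A rule could be Dempster's on all other frames and arbitrary on those.

Two more axioms are used only where stated.

(**A3**) The numbers $P(x)-P(y)$, taken over all states on two-world frames $\{x,y\}$, form an interval of positive length.

(**A4**) If $x,y\in C$ and $P(x)\ge P(y)$, then $P(x\mid C)-P(y\mid C)\ge P(x)-P(y)$.

(A3) says that the scale has no gaps. (A4) is Hsia's confidence transfer axiom (D2), written for plausibilities and restricted to single worlds.

## 3 BELIEF INDEPENDENCE AND THE FORM OF CONDITIONING

Give each ordered pair of worlds in a state the *label*

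$$d_P(x,x')=P(x\mid\{x,x'\})-P(x'\mid\{x,x'\}).$$

Under (A1) its sign is that of $P(x)-P(x')$. The key observation is that the labels of two states dictate the ranking of worlds in their joint.

**Lemma 3.1.** Assume (A1), and let $J$ be a joint of $P$ and $Q$. Then $J(x,y')-J(x',y)$ has the same sign as $d_P(x,x')-d_Q(y,y')$.

**Proof:** Taking $C$ or $D$ to be a singleton in (A2) shows that each row and each column of $J$ has the labels, and hence the ranking, of the corresponding factor. This settles the cases $x=x'$ and $y=y'$.

Otherwise write $K$ for $J$ conditioned on $\{x,x'\}\times\{y,y'\}$. By (A2), $d_P(x,x')-d_Q(y,y')$ equals

$$\big[K\{xy,xy'\}-K\{xy,x'y\}\big]+\big[K\{x'y',xy'\}-K\{x'y',x'y\}\big].$$

If $J(xy')=J(x'y)$, both brackets vanish by (A1). Suppose $J(xy')>J(x'y)$. Then both are non-negative. The first is positive if $J(xy')>J(xy)$, and the second is positive if $J(xy')>J(x'y')$. If neither condition held, then $Q(y)\ge Q(y')$, and so $J(x'y)\ge J(x'y')\ge J(xy')$, a contradiction. The remaining case is symmetric. □

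Let $G$ be a totally ordered abelian group, written multiplicatively. The letters $f,g,u$ denote finite non-empty multisets in $G$, and elements of $G$ count as one-element multisets. We write $f\sqcup g$ for the union and $fg$ for the multiset of all pairwise products. For $w:X\to G$, the multiset of weights in $A$ is $w[A]$.

Write $f\sqsubseteq g$ if some injection from $f$ to $g$ never decreases an element. Equivalently, for every $t$, $g$ has at least as many elements $\ge t$ as $f$ has. This relation is transitive, is preserved by products, and is unaffected by adding or removing a common part. Write $f\sqsubset g$ if also $\max f<\max g$.

**Theorem 3.2. (Weights from belief independence)**

A calculus satisfies (A1) and (A2) if and only if there are a totally ordered abelian group $G$ and a function $\Phi$ from pairs of multisets to $(0,1]$ with the following properties.

(a) The states are exactly those given by arbitrary weights $w:X\to G$ through

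$$P(A\mid C)=\Phi(w[A],\,w[C\setminus A])\qquad(\varnothing\ne A\subsetneq C).$$

(b) If $fg'\sqsubseteq f'g$, then $\Phi(f,g)\le\Phi(f',g')$. The inequality is strict if $fg'\sqsubset f'g$ and $\max f<\max g$.

In that case the prior determines $w$ up to a constant factor. The joint in (A2) is unique, and has weights $w_P(x)w_Q(y)$.

We record two consequences of (b). With $\Delta(f,g)=\Phi(f,g)-\Phi(g,f)$,

$$\Phi(fu,gu)=\Phi(f,g),\qquad\text{and}\qquad fg'\sqsubset f'g\ \Rightarrow\ \Delta(f,g)<\Delta(f',g').\tag{II}$$

For the second, (b) gives $\Phi(f,g)\le\Phi(f',g')$ and $\Phi(g',f')\le\Phi(g,f)$. One of these is strict, because $\max f<\max g$ or $\max g'<\max f'$.

**Proof:** (⇒) *The group.* Let $G$ be the set of all labels, ordered as real numbers. Any finite sequence of labels occurs along a chain of worlds in one state: take an iterated joint, and change one coordinate at a time.

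Let the chain $x_0,x_1,x_2$ in $P$ have successive labels $s,t$. Let $y_0,y_1,y_2$ in $Q$ have successive labels $t,s$. In a joint, Lemma 3.1 gives

$$J(x_0,y_2)=J(x_1,y_1)=J(x_2,y_0),$$

and therefore $d_P(x_0,x_2)=d_Q(y_0,y_2)$. Keeping $Q$ fixed, we see that $d_P(x_0,x_2)$ depends only on $s$ and $t$. Call it $s\cdot t$. The same equation shows that $s\cdot t=t\cdot s$. Chains of four worlds give associativity. The identity is $d(x,x)$, and the inverse of $d(x,x')$ is $d(x',x)$.

If $s=d_P(x,x')$ and $t=d_Q(y,y')$, then $d_J(xy',x'y)=s\cdot t^{-1}$. By Lemma 3.1, this is at least the identity exactly when $s\ge t$. So $G$ is an ordered group. From now on we use only this structure, and write $1$ for the identity.

In each state, fix a world $x_0$ and put $w(x)=d(x,x_0)$. Then $d(x,x')=w(x)/w(x')$, and $w$ ranks worlds as $P$ does. Every joint has weights proportional to $w_P(x)w_Q(y)$.

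Every multiset $\{t_1,\dots,t_n\}$ occurs, up to a factor, on a subset of some frame. Indeed, each $t_i$ is the ratio of two *distinct* worlds in some state. (For $t_i=1$, use $(x,x')$ and $(x',x)$ in a joint of a state with itself.) In an iterated joint of these $n$ states, start from the tuple of denominators and change one coordinate, in each of the $n$ possible ways.

*The function $\Phi$.* Let $f,g$ be the weights of $A$ and $C\setminus A$ in $P$. Let $f',g'$ be those of $B$ and $D\setminus B$ in $Q$. In a joint, the propositions $A\times D$ and $C\times B$ have weights

$$ff'\sqcup fg'\qquad\text{and}\qquad ff'\sqcup f'g.$$

By (A1) and (A2), $fg'\sqsubseteq f'g$ implies $P(A\mid C)\le Q(B\mid D)$. This is strict when $\max f'g$ exceeds both $\max fg'$ and $\max ff'$. In particular, $fg'=f'g$ implies equality. So $\Phi(f,g)=P(A\mid C)$ is well defined, ignores common factors, and satisfies (b). It is positive by (A1) with $A=\varnothing$.

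*Uniqueness.* Suppose $w'/w$ is not constant on $X$, and let $A$ be the set where it is largest. Then $w(x)w'(y)<w'(x)w(y)$ for all $x\in A$ and $y\notin A$. Hence

$$w[A]\,w'[X\setminus A]\sqsubset w'[A]\,w[X\setminus A],$$

and by (II) the two priors differ. It follows that a state with prior $P(\cdot\mid C)$ has weights proportional to $w|_C$. So every weight function gives a state, which completes (a).

(⇐) Let $A,B$ be non-empty proper subsets of $C$. Put $f=w[A]$, $g=w[C\setminus A]$, $f'=w[B]$, $g'=w[C\setminus B]$. If $f\sqsubseteq f'$, then $f\,w[C]\sqsubseteq f'w[C]$. Removing the common part $ff'$ gives $fg'\sqsubseteq f'g$. If $\max f<\max f'$, then $\max g=\max w[C]>\max f$, and the strict part of (b) applies.

The case $A=\varnothing$ follows from $\Phi>0$. The case $B=C$ needs only that $\Phi(f,g)<1$ when $\max f<\max g$, which holds since $\Phi(f,g)<\Phi(tf,g)$ for $t>1$. Singletons show that $P$ and $w$ rank worlds alike, so (A1) holds. Product weights satisfy (A2) by (II). □

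Thus conditioning depends only on the prior, ignores the names of worlds, and ignores the order of the evidence. None of this was assumed. The construction of $G$ follows the pattern of difference measurement [Krantz et al. 71].

To see what condition (b) means, suppose the weights are positive reals, and put $f(\gamma)=\sum_{t\in f}t^\gamma$. The next lemma is a result of a known type on catalytic dominance [Aubrun and Nechita 09; Fritz 23; Mu et al. 24]. We give a short proof of the form we need.

**Lemma 3.3.** If $f(\gamma)<g(\gamma)$ for all $\gamma\ge0$ and $\max f<\max g$, then $fu\sqsubseteq gu$ for some $u$.

**Proof:** The function $(1+\gamma)^{-1}\log(g(\gamma)/f(\gamma))$ is positive and continuous on $[0,\infty]$. Round the elements of $f$ up, and those of $g$ down, to integer powers of some $\lambda>1$. This changes the function by at most $2\log\lambda$, so the hypotheses survive when $\lambda$ is close to 1. It suffices to treat the rounded multisets, and after rescaling we may assume that all exponents are non-negative.

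Replace $\lambda^j$ by $z^j$. Multisets become polynomials with non-negative integer coefficients, and $r=g-f$ is positive on $[1,\infty)$. We need a non-zero such polynomial $u$ for which all *tail sums* of $ru$, the sums of the coefficients in degrees $\ge j$, are non-negative.

Write $r=r_0\prod_i(z-a_i)$, where $0\le a_i<1$ and $r_0$ is positive on $[0,\infty)$. By Pólya's theorem [Hardy et al. 52], $(1+z)^Nr_0$ has positive coefficients for large $N$. Put

$$u=(1+z)^N\prod_i\frac{z^n-a_i^n}{z-a_i},\qquad\text{so that}\qquad ru=(1+z)^Nr_0\prod_i(z^n-a_i^n).$$

For large $n$ the last product is monic, and the absolute values of its other coefficients sum to less than 1. Its tail sums are therefore positive up to its degree, and so are those of $ru$. The coefficients of $u$ are non-negative. Move them slightly to non-negative rationals, and clear denominators. □

Call the function $\gamma\mapsto p_\gamma(A\mid C)$ in (I) the *profile* of $A$ given $C$.

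**Theorem 3.4. (Beliefs are functions of tempered posteriors)**

Assume (A1)–(A3). Then the weights can be taken to range over the positive reals, and $P(A\mid C)$ depends only on the profile. Moreover, let $P,Q$ have weights $w,w'$ and profiles $p,q$, and let $\varnothing\ne A\subsetneq C$ and $\varnothing\ne B\subsetneq D$. If

$$p_\gamma(A\mid C)<q_\gamma(B\mid D)\ \text{ for all }\gamma\ge0,\qquad \frac{\max w[A]}{\max w[C\setminus A]}<\frac{\max w'[B]}{\max w'[D\setminus B]},$$

then $P(A\mid C)\le Q(B\mid D)$.

Conversely, let $F$ be a function on profiles that is non-decreasing for the pointwise order, with $F(0)=0$ and $F(1)=1$. Suppose $F(p)<F(q)$ whenever $p\le q$ and $p_\gamma/q_\gamma\to0$ as $\gamma\to\infty$. Then applying $F$ to (I) defines a calculus satisfying (A1) and (A2).

**Proof:** By (A3) the order of $G$ is dense and conditionally complete, so $G$ is Archimedean. Hölder's theorem says that an Archimedean ordered group embeds in the multiplicative positive reals [Krantz et al. 71]. Density and completeness make the embedding onto.

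Distinct exponentials are linearly independent. So $(f,g)$ and $(f',g')$ have the same profile only if $fg'=f'g$, and then $\Phi$ agrees on them. Under the displayed hypotheses, Lemma 3.3 gives $fg'u\sqsubseteq f'gu$ for some $u$. Hence $\Phi(f,g)=\Phi(fu,gu)\le\Phi(f',g')$.

For the converse, $w[A]\sqsubseteq w[B]$ gives $p_\gamma(A\mid C)\le p_\gamma(B\mid C)$, and the ratio tends to 0 if $\max w[A]<\max w[B]$. This gives (A1). Product weights give (A2). □

We now specialize to the two classical kinds of measure. A *rule* for either kind is defined on all positive distributions on all frames, and returns positive distributions.

**Corollary 3.5. (Possibility measures)**

A possibilistic rule is rank-preserving and satisfies (A2) if and only if, for some increasing bijection $\varphi$ of $(0,1]$,

$$\varphi(\pi(x\mid C))=\varphi(\pi(x))/\varphi(\Pi(C))\qquad(x\in C).$$

**Proof:** Such a rule satisfies (A1)–(A3), so the weights are real. For $t\le1$ put $h(t)=\Phi(t,1)$. The label of the ratio $t$ is $h(t)-1$, so $h$ is an increasing bijection of $(0,1]$.

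Let $x^*$ be a best world of $\pi$, and let $t=w(x)/w(x^*)$. Form the joint with a state whose two worlds $y^*,y$ have weights $1,t$. The worlds $(x,y^*)$ and $(x^*,y)$ are tied. Marginals are maxima, so

$$\pi(x)=J(x,y^*)=J(x^*,y)=h(t).$$

The same holds after conditioning, which gives the formula with $\varphi=h^{-1}$. Conversely, $\varphi^{-1}(\varphi(\pi_1(x))\varphi(\pi_2(y)))$ is a joint. □

This answers Hsia's question for the two-sided test. The change of scale cannot be removed. For $\varphi(t)=e^{1-1/t}$ the rule is $1/\pi(x\mid C)=1/\pi(x)-1/\Pi(C)+1$. It never lowers a surviving world, and it has slope at least 1 in $\pi(x)$, so it is a confidence transfer. The rules in the corollary are familiar as conditioning by strict t-norms (see [Vejnarová 99]).

For probabilities we need an inversion lemma, of the kind used for market shares by Berry [94].

**Lemma 3.6.** Let $\nu$ be a probability measure on $(0,\infty)$, let $m_x(\gamma)>0$ be measurable for $x\in X$, and let $p$ be a positive distribution on $X$. Then there is a positive $w$, unique up to a factor, with

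$$p(x)=\int\frac{w(x)^\gamma m_x(\gamma)}{\sum_yw(y)^\gamma m_y(\gamma)}\,d\nu(\gamma)\qquad(x\in X).$$

**Proof:** The equations say that $v=\log w$ is a critical point of

$$L(v)=\int\frac1\gamma\log\frac{\sum_ye^{\gamma v(y)}m_y(\gamma)}{\sum_ym_y(\gamma)}\,d\nu(\gamma)-\sum_yp(y)v(y).$$

The integrand lies between $\min v$ and $\max v$, and its gradient in $v$ is bounded. So $L$ is finite and differentiable. It is unchanged by adding constants to $v$, and is strictly convex modulo constants. For non-constant $v$, $L(tv)/t\to\max v-\sum_yp(y)v(y)>0$ as $t\to\infty$. Hence $L$ has exactly one critical point modulo constants. □

Each $\nu$ therefore defines a rule, which we call the *$\nu$-rule*:

$$p(A\mid C)=\int p_\gamma(A\mid C)\,d\nu(\gamma).\tag{III}$$

Here the weights in (I) are chosen so that (III) gives the prior when $C=X$. A point mass gives Bayes' rule. If $\nu$ is uniform on $\{1,2\}$, the weights $(1,1,2)$ give the prior $(5,5,14)/24$. Excluding the first world then gives the second probability $4/15$, where Bayes' rule gives $5/19$.

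**Theorem 3.7. (Probability measures)**

A probabilistic rule is rank-preserving and satisfies (A2) if and only if it is a $\nu$-rule. Every $\nu$-rule also satisfies (A4).

**Proof:** For a $\nu$-rule, $p(x\mid C)-p(y\mid C)$ is the integral of $(w(x)^\gamma-w(y)^\gamma)/\sum_Cw^\gamma$. This gives rank preservation and (A4). Product weights give (A2).

Conversely, a rank-preserving rule with (A2) satisfies (A1)–(A3), so it has real weights. Introduce a random world $\xi_{w,i}$ for every rational weight vector $w$ and every $i\ge1$. Give each finite subfamily the prior determined by the product of its weights. These laws are consistent by (II), so they define a process.

The process is invariant under permutations of $i$, separately for each $w$. By de Finetti's theorem for partially exchangeable sequences [Aldous 85], each sequence has a vector $\theta_w$ of limiting frequencies. Given all these vectors, the variables are independent and $\xi_{w,i}$ has law $\theta_w$.

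Suppose $w(x)v(y)\le w(x')v(y')$. Whatever values are fixed for finitely many other variables, the outcome $(\xi_{w,1},\xi_{v,2})=(x,y)$ is at most as probable as $(x',y')$. The other variables determine all the frequencies. So, almost surely,

$$\theta_w(x)\theta_v(y)\le\theta_w(x')\theta_v(y').$$

Fix an outcome where all these countably many inequalities hold. Taking $v$ with one world shows that $\theta_w$ is non-decreasing in the weight.

For rational $t\in(0,1]$, let $o(t)\in[0,1]$ be the second entry of $\theta_{(1,t)}$ divided by the first. Taking $v=(1,t)$ shows that $\theta_w(x)=o(t)\theta_w(x')$ whenever $w(x)=tw(x')$. With $w=(1,s,st)$ we get $o(st)=o(s)o(t)$. Thus $o$ is multiplicative and non-decreasing, with $o(1)=1$. So $o(t)=t^\gamma$ for some $\gamma\in[0,\infty]$, and $\theta_w$ is proportional to $(w/\max w)^\gamma$. Let $\nu$ be the law of $\gamma$. Taking expectations gives (III) for rational weights.

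For rational $t<1$, the value $\Phi(t,1)$ now lies between $\nu\{0\}/2$ and $(1-\nu\{\infty\})/2$. By monotonicity the same holds for all real $t<1$. Every value in $(0,1/2)$ must occur, so $\nu$ is concentrated on $(0,\infty)$. The right side of (III) is then continuous in $w$. By Theorem 3.2(b), the left side is non-decreasing in the weights in $A$ and non-increasing in the others. Rational approximation from both sides gives (III) for all weights. □

## 4 CAUSAL NETS AND PROPAGATION

A *net* in a calculus is a directed acyclic graph whose nodes are variables with finitely many values. For each node $v$ and each assignment $a$ to its parents, it specifies a *table* $T_{v,a}$, which is a state on a non-empty set of values of $v$. The frame of the net consists of the complete assignments that all tables allow.

A *solution* is a state $J$ on this frame such that

$$J(A\mid K\wedge a)=T_{v,a}(A),\qquad J(K\mid A\wedge a)=J(K\mid a).\tag{IV}$$

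Here $A$ is any proposition about $v$, $K$ is any proposition about the non-descendants of $v$, and each equation is required whenever its conditions are non-empty. These are Hsia's symmetric independence constraints, imposed given the parents. We ask only that a solution exist.

For probabilities, a single net on three binary variables is decisive. Let a burglary $B$ and an earthquake $E$ be root nodes, each with probability $1/2$. Their common child, the alarm, sounds with probability $1/2$ if both occur, and is silent otherwise.

**Theorem 4.1. (Bayes' rule from one net)**

Bayes' rule is the only rank-preserving probabilistic rule that satisfies (A2) and under which this net has a solution.

**Proof:** Bayes' rule has these properties. Any rule with them is a $\nu$-rule, by Theorem 3.7.

The frame has five worlds. Since $J(B\mid\neg E)=J(E\mid\neg B)=1/2$, the three worlds outside $B\wedge E$ have equal weight, say 1. The other two have a common weight $t$. Put $V=2t^\gamma$. The constraints $J(B\mid E)=1/2$ and $J(B)=1/2$ become

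$$\int\frac{V-1}{V+1}\,d\nu=0,\qquad\int\frac{V-1}{V+3}\,d\nu=0.$$

Twice the second minus the first gives

$$\int\frac{(V-1)^2}{(V+1)(V+3)}\,d\nu=0.$$

So $2t^\gamma=1$ almost surely, and $\nu$ is a point mass. □

We now drop additivity. An *unshielded collider* is a node with two parents that are not adjacent.

**Theorem 4.2. (The sum or the maximum)**

Let a calculus satisfy (A1), (A2), and at least one of (A3) and (A4). Fix any graph with an unshielded collider. The following are equivalent.

(1) Every net on this graph has a solution.

(2) The weights can be taken in a subgroup of the positive reals so that

$$P(A\mid C)=H\big(W(A)/W(C\setminus A)\big)\qquad(\varnothing\ne A\subsetneq C).$$

Here $W$ is either always the sum of the weights or always their maximum, and the subgroup is closed under this operation. The function $H$ is non-decreasing, and $H(t)-H(1/t)$ is strictly increasing.

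(3) Every net on every graph has a solution.

In (2), the beliefs in $A$ and in its negation together form a one-to-one code for the odds $W(A)/W(C\setminus A)$. So the calculus is a recoding of probability with Bayes' rule, or of possibility with Dempster's rule.

**Proof:** (3) ⇒ (1) is immediate. For (2) ⇒ (3), scale the weights of each table to have total $W=1$, and multiply the tables. Eliminating the descendants of $v$, by summing or maximizing, gives $W(A\wedge K\wedge a)=W_{v,a}(A)\,W(K\wedge a)$, where $W_{v,a}$ is computed in the table. Both equations of (IV) follow.

Now assume (1), and take $G$ and $\Phi$ from Theorem 3.2. For $t\in G$, write $(f,g)\approx t$ if $\Phi(f,g)=\Phi(t,1)$ and $\Phi(g,f)=\Phi(1,t)$. By (II), a pair has at most one such $t$. Also by (II), for given $f,g,t$ at most one $k\in G$ has $(kf,g)\approx t$.

Make two non-adjacent parents of the collider binary, with weight ratios $s$ and $t$. Give the collider tables with weights $f_{ij}$, for $i,j\in\{0,1\}$. Give every other node a single value. In a solution, the worlds where the parents equal $(i,j)$ have weights $Z_{ij}$ proportional to $f_{ij}$, since priors determine weights. One of the two parents is a non-descendant of the other, so (IV) gives

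$$(Z_{1j},Z_{0j})\approx s,\qquad(Z_{i1},Z_{i0})\approx t,\qquad(Z_{10}\sqcup Z_{11},\,Z_{00}\sqcup Z_{01})\approx s.\tag{V}$$

*Step 1: every multiset has a total weight.* Take $t=1$, $f_{11}=f$, and the other $f_{ij}=1$. Scale so that $Z_{00}=1$. Then $Z_{01}=1$, $Z_{10}=s$ and $Z_{11}=kf$, where

$$(kf,1)\approx s,\qquad(ks^{-1}f,1)\approx1.$$

The second relation determines $ks^{-1}$ independently of $s$. Call it $1/W(f)$. As $s$ varies, the first relation becomes $(kf,1)\approx kW(f)$ for all $k\in G$. Thus $W(kf)=kW(f)$ and $W(k)=k$. By Theorem 3.2(b), $f\sqsubseteq g$ implies $W(f)\le W(g)$.

*Step 2: only total weights matter.* Take $f_{00}=f_{01}=1$, $f_{10}=g$, $f_{11}=f$, $s=W(g)$ and $t=W(f)/W(g)$. With $Z_{00}=1$, (V) and Step 1 force $Z_{01}=t$, $Z_{10}=g$ and $Z_{11}=f$. So, for all $f$ and $g$,

$$(f,g)\approx W(f)/W(g).$$

This is the formula in (2), with $H(t)=\Phi(t,1)$. The stated properties of $H$ follow from Theorem 3.2(b) and (II).

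Define $a\oplus b=W(\{a,b\})$. The last relation of (V) now gives

$$W(f\sqcup g)=s\,(1\oplus t)=W(f)\oplus W(g).$$

Hence $\oplus$ is commutative, associative and monotone, multiplication distributes over it, and $a\le a\oplus b$.

Write $\bar n=1\oplus\dots\oplus1$, with $n$ terms. The map $n\mapsto\bar n$ is non-decreasing and multiplicative. Since $\max(a,b)\le a\oplus b\le\bar2\max(a,b)$, the operation is the maximum if $\bar2=1$.

*Step 3: $G$ is Archimedean.* Under (A3) this was shown in Theorem 3.4. Assume (A4) instead, and suppose $G$ is not Archimedean. For $e>1$ in $G$, put

$$\delta(c)=H\Big(\frac e{1\oplus c}\Big)-H\Big(\frac1{e\oplus c}\Big)>0.$$

This is the difference between two worlds of weights $e$ and $1$ when the other worlds have total weight $c$. Applying (A4) to the weights $e,1,c,c'$ gives $\delta(c)\ge\delta(c\oplus c')$.

We shall find $e$ and $c^*$ such that, for every $N$, there are $c_1,\dots,c_N$ and $c'_1,\dots,c'_N$ with

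$$c_j\oplus c'_j=c^*,\qquad1\oplus c_{j+1}\ge e^2(1\oplus c_j).$$

Both arguments of $H$ in $\delta(c)$ lie between $e^{-1}/(1\oplus c)$ and $e/(1\oplus c)$. So the $\delta(c_j)$ are increments of $H$ over non-overlapping intervals. Then $N\delta(c^*)\le\sum_j\delta(c_j)\le1$ for all $N$, which is impossible. There are three cases.

(i) $\bar2=1$. Choose $e>1$ and $c^*$ with $e^n<c^*$ for all $n$. Take $c_j=e^{2j}$ and $c'_j=c^*$.

(ii) $\bar2>1$, and some $e>1$ has $e^n<\bar2$ for all $n$. For each $m$ there is an $n$ with $(m+1)^n\ge2m^n$, and so $\overline{m+1}/\bar m>e^2$. With $M=N+1$, take $c^*=1$, $c_j=\bar j/\bar M$ and $c'_j=\overline{M-j}/\bar M$. Then $1\oplus c_j=\overline{M+j}/\bar M$, as required.

(iii) $\bar2>1$, and there is no such $e$. Since $G$ is not Archimedean, some $c^*$ exceeds every $\bar n$. For all $m$ and $n$,

$$1\oplus(\bar m/c^*)\le1\oplus(1/\bar n)=\overline{n+1}/\bar n.$$

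For each $k$ there is an $n$ with $(n+1)^k\le2n^k$. So every power of the left side is at most $\bar2$, and the left side must be 1. That is, $\bar m\oplus c^*=c^*$. Take $e=\bar2$, $c_j=\overline{4^j-1}$ and $c'_j=c^*$.

*Step 4: identifying $\oplus$.* We follow an argument of Bohnenblust [40]. Embed $G$ in the positive reals by Hölder's theorem. If $\bar2=1$, we have the maximum. Otherwise, raise the embedding to a positive power so that $\bar2=2$. Whenever $2^j\le n^k<2^{j+1}$, we have $2^j\le\bar n^k\le2^{j+1}$. Letting $k$ grow gives $\bar n=n$. So $G$ contains the positive rationals, and by distributivity $\oplus$ is addition on them. By monotonicity it is addition on all of $G$. □

Both outcomes admit local propagation [Shenoy and Shafer 90; Shenoy 92]. So, under the hypotheses of the theorem, the existence of solutions on one three-node graph already yields the propagation scheme for all graphs. The unshielded collider is exactly what is needed.

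**Theorem 4.3. (Without explaining away)**

If a graph has no unshielded collider, then every net on it has a solution under every $\nu$-rule. Consequently, for no such graph does (1) imply (2) in Theorem 4.2, even under all of (A1)–(A4).

**Proof:** Fix a topological order, and process the nodes from last to first. For each node $v$ we construct weights $k_v(x_v\mid a)$ and a positive function $N_v(a,\gamma)$, where $a$ is an assignment to the parents of $v$.

Let $M_v$ be the product of the $N_u$ over those children $u$ whose last parent is $v$. The parents of such a $u$ are pairwise adjacent, so the others are parents of $v$. Thus $M_v$ depends only on $x_v$, $a$ and $\gamma$. By Lemma 3.6 we can choose $k_v$ so that

$$\int\frac{k_v^\gamma M_v}{N_v}\,d\nu=T_{v,a}(x_v),\qquad\text{where }N_v=\sum_{x_v}k_v^\gamma M_v.$$

Put $w=\prod_vk_v$. In the product of the kernels $k_v^\gamma M_v/N_v$, every $N_v$ cancels except those of the roots, which depend only on $\gamma$. So this product is the distribution $p_\gamma$ defined by $w$. It is an ordinary Bayesian net, and satisfies (IV) with these kernels as tables. Integrating over $\gamma$ gives (IV) for the $\nu$-rule and the given tables.

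If $\nu$ is not a point mass, the $\nu$-rule satisfies (A1)–(A4), but the proof of Theorem 4.1 shows that it fails (3). It therefore fails (2). □

## 5 CONCLUSION

For calculi that respect a ranking of worlds, belief independence determines how conditioning acts: worlds have weights, and evidence deletes worlds. It leaves considerable freedom in how weights become beliefs. Given either a scale without gaps or Hsia's transfer axiom, explaining away reduces that freedom to a choice between the sum and the maximum. This supports his view that possibility theory need not be justified through probability. The two theories solve the same constraints, and they differ on whether two equally plausible worlds together outweigh one.

It may be objected that the axioms still assume a good deal. (A1) excludes general belief functions, whose values on propositions need not follow the ranking of worlds, and we have not treated partially ordered scales. (A2) requires frames of unbounded size, and Halpern's [99] counterexample to Cox suggests that some such requirement is unavoidable. Two narrower points also remain. Theorem 3.4 does not order profiles that touch, so there the exact condition is only the algebraic one of Theorem 3.2. And Theorem 4.2 allows the common effect any number of values, whereas for probabilities a binary effect was enough.

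## References

Aldous, D. J. (1985). Exchangeability and related topics. *Lecture Notes in Mathematics* 1117, Springer, 1-198.

Arnborg, S. and Sjödin, G. (2001). On the foundations of Bayesianism. *AIP Conference Proceedings* 568.

Aubrun, G. and Nechita, I. (2009). Stochastic domination for iterated convolutions and catalytic majorization. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 45, 611-625.

Berry, S. T. (1994). Estimating discrete-choice models of product differentiation. *RAND Journal of Economics* 25, 242-262.

Bohnenblust, F. (1940). An axiomatic characterization of $L_p$-spaces. *Duke Mathematical Journal* 6, 627-640.

Cox, R. T. (1946). Probability, frequency and reasonable expectation. *American Journal of Physics* 14, 1-13.

Darwiche, A. and Ginsberg, M. L. (1992). A symbolic generalization of probability theory. In *Proceedings of AAAI-92*, 622-627.

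Fritz, T. (2023). Abstract Vergleichsstellensätze for preordered semifields and semirings I. *SIAM Journal on Applied Algebra and Geometry* 7.

Halpern, J. Y. (1999). A counterexample to theorems of Cox and Fine. *Journal of Artificial Intelligence Research* 10, 67-85.

Halpern, J. Y. (2001). Conditional plausibility measures and Bayesian networks. *Journal of Artificial Intelligence Research* 14, 359-389.

Hardy, G. H., Littlewood, J. E. and Pólya, G. (1952). *Inequalities*, second edition. Cambridge University Press.

Hsia, Y.-T. (1994). Possibilistic conditioning and propagation. In *Proceedings of the Tenth Conference on Uncertainty in Artificial Intelligence*. Posted on arXiv in 2013.

Kaplan, M. and Fine, T. L. (1977). Joint orders in comparative probability. *Annals of Probability* 5, 161-179.

Krantz, D. H., Luce, R. D., Suppes, P. and Tversky, A. (1971). *Foundations of Measurement*, Volume I. Academic Press.

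Mu, X., Pomatto, L., Strack, P. and Tamuz, O. (2024). Monotone additive statistics. *Econometrica* 92.

Paris, J. B. (1994). *The Uncertain Reasoner's Companion*. Cambridge University Press.

Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

Sandomirskiy, F., Sung, P. H., Tamuz, O. and Wincelberg, B. (2026). A separability foundation for random coefficients logit. arXiv:2312.04827, version of May 2026.

Shenoy, P. P. (1992). Using possibility theory in expert systems. *Fuzzy Sets and Systems* 52, 129-142.

Shenoy, P. P. and Shafer, G. (1990). Axioms for probability and belief-function propagation. In *Uncertainty in Artificial Intelligence 4*, North-Holland, 169-198.

Van Horn, K. S. (2017). From propositional logic to plausible reasoning: a uniqueness theorem. arXiv:1706.05261.

Vejnarová, J. (1999). Conditional independence relations in possibility theory. In *Proceedings of ISIPTA-99*, Ghent.

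Zadeh, L. A. (1978). Fuzzy sets as a basis for a theory of possibility. *Fuzzy Sets and Systems* 1, 3-28.
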